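\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{center}
\Large\bf Tail asymptotics of the stationary distribution for near critical $(L,R)$-reflecting random walks whose transition probabilities need not converge
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}[c]{12cm}
\begin{center}\textbf{Abstract}\end{center}

We study state-dependent random walks on the half line whose jump laws need not converge. The holding probabilities stay away from one, the jumps are bounded or have uniform exponential tails, and the local Cram\'er exponents $\theta_i$ are bounded in modulus by a constant below the tail rate. We bound the stationary flux from both sides by means of the sum and the variation of the $\theta_i$. For jumps in $[-L,R]$ the bound is explicit, and it is attained up to a constant factor whenever $\theta_i$ is constant on blocks of length $L+R$. For uniformly irreducible walks with vanishing drift we find the exact asymptotics of the stationary measure, and the recurrence type, if $\sum|\theta_i||\theta_{i+1}-\theta_i|<\infty$. For every null sequence violating this condition, the formula fails for some $(1,2)$-walk. This extends a theorem of Hong and Zhou and corrects its constant.

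\medskip
\textbf{Keywords:}\quad random walk, positive recurrence, stationary distribution, tail asymptotics, Lamperti's problem.\\
\textbf{Mathematics Subject Classification}: Primary 60J10; Secondary 60K37
\end{minipage}
\end{center}

\section{Introduction and Main Results}

\subsection{The background and motivation}

Let $\{X_m\}_{m\ge0}$ be an irreducible Markov chain on $\mathbb Z^+=\{0,1,2,\ldots\}$ with $X_0=0$ and transition matrix $P$. Let $\xi_i$ be the jump from $i$, and put
\[
p_j(i)=P(i,i+j),\qquad d(i)=\EE\xi_i,\qquad b(i)=\EE\xi_i^2 .
\]
The chain is an $(L,R)$-walk, where $1\le L,R\le\infty$, if $-L\le\xi_i\le R$ for all $i$. A stationary measure is a positive, possibly non-summable, solution of $\mu P=\mu$. The stationary distribution, when there is one, is denoted by $\pi$.

For $L=R=1$ the stationary measure is an explicit product of scalars, however the probabilities depend on the state. Longer jumps lead to products of matrices, whose size is hardest to determine in the \emph{near critical} case $d(i)\to0$.

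Hong and Zhou \cite{HZ} treated this case for $(1,2)$-walks, using the asymptotic theory of difference systems \cite{BL}. They fix one jump law with zero mean and perturb it at site $i$ by $\varepsilon_i$ in one fixed direction. If $\varepsilon_i$ is decreasing and square summable, they find that positive recurrence is equivalent to $\sum_n\exp(-\kappa\sum_{k\le n}\varepsilon_k)<\infty$ for a constant $\kappa$, and that then $\log\pi(n)\sim-\kappa\sum_{k\le n}\varepsilon_k$.

The problem goes back to Lamperti \cite{La}, and power estimates of $\pi$ to Menshikov and Popov \cite{MP}. The most general tail results we know are those of Denisov, Korshunov and Wachtel (\cite{DKW1} and \cite[Chapters 5 and 6]{DKW2}). They obtain exact power and Weibull type tails when the second moment converges and $-2d/b$, corrected by higher moments if the drift decays slowly, is a decreasing function up to an integrable error. They allow a continuous state space and heavier tails, which we do not consider.

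Wang and Sun \cite{WS} showed that the $2\times2$ matrix products attached to $(1,2)$- and $(2,1)$-walks are equivalent to a constant times the product of the spectral radii. They require every entry to have bounded variation, and some further regularity. Wang \cite{Wa} treated general convergent $2\times2$ matrices, with tails of continued fractions in place of the radii. Georgiou and Wade \cite{GW} classified walks on a half strip with drift of order $1/i$. Dolgopyat and Goldsheid \cite{DG} studied non-convergent environments on a strip in the diffusive regime of a bounded potential.

What remains true if the jump law approaches the \emph{set} of laws with zero mean, but moves along it in an arbitrary way? We give bounds and exact asymptotics in this situation, for jumps in both directions, and we determine how much regularity each formula needs. The method is a scalar recursion for the flux across a bond, which takes the place of the matrix product.

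\subsection{Main results}

Define
\[
e_t(j)=\frac{e^{tj}-1}{e^t-1}\quad(t\neq0),\qquad e_0(j)=j,\qquad \psi_i(t)=\EE\,e_t(\xi_i).
\]
We use two conditions.

\begin{itemize}
\item[(A)] $\sup_ip_0(i)<1$, and there are $0<K<a$ such that $\sup_{i,j}e^{a|j|}p_j(i)<\infty$ and each $\psi_i$, $i\ge1$, has a zero $\theta_i\in[-K,K]$.
\item[(E)] There are $\ell<\infty$ and $c_0>0$ such that any two neighbouring sites are joined, in each direction, by a path of at most $\ell$ steps, each of probability at least $c_0$.
\end{itemize}

We call $\theta_i$ the \emph{local exponent}, and put $\theta_0=0$. For $i\ge1$ it is the nonzero root of $\EE e^{t\xi_i}=1$ if $d(i)\ne0$, and it is $0$ if $d(i)=0$. For $L=1$ and $R<\infty$, $e^{-\theta_i}$ is the spectral radius of the matrix $M_i$ of \cite{HZ}.

For bounded jumps, (A) just says that $\PP(\xi_i>0)$ and $\PP(\xi_i<0)$, $i\ge1$, are bounded away from zero. For $L=1$, (E) follows from (A). Below, $C$ and $c$ are positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

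\subsubsection{\it Criteria for recurrence and bounds for the stationary measure}

For finite $L$ and $R$ let
\[
\Phi(t)=\frac12\log\frac{1+e^t+\cdots+e^{(R-1)t}}{1+e^{-t}+\cdots+e^{-(L-1)t}},\qquad\text{so that}\quad\Phi'(0)=\frac{L+R-2}4 .
\]
If $L+R=\infty$, let $\Phi(t)=A_0t$, where $A_0$ is given by Lemma \ref{apriori} and depends only on the constants in (A). Put
\[
S_n=\sum_{k=1}^n\theta_k,\qquad V_n=\sum_{k=0}^{n-1}|\Phi(\theta_{k+1})-\Phi(\theta_k)|,\qquad J(n)=\sum_{x\le n<y}\mu(x)P(x,y).
\]

\begin{theorem}\label{t1}
Assume {\rm(A)}.

(i) Stationary measures exist, and each of them satisfies
\begin{equation}\label{bound}
|\log J(n)+S_n|\le V_n+C .
\end{equation}
Under {\rm(E)} we have $\mu(n)\asymp J(n)$, so that $\mu(n)$ may replace $J(n)$ in \eqref{bound}.

(ii) The walk is positive recurrent if $\sum e^{-S_n+V_n}<\infty$, and is not positive recurrent if $\sum e^{-S_n-V_n}=\infty$. It is transient if $\sum e^{S_n+V_n}<\infty$, and recurrent if $\sum e^{S_n-V_n}=\infty$.

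(iii) Let $\sum|\theta_{k+1}-\theta_k|<\infty$. Then the walk is positive recurrent iff $\sum e^{-S_n}<\infty$, and transient iff $\sum e^{S_n}<\infty$. If it is positive recurrent and $d(i)\to0$, then
\[
\sum_{i>n}\pi(i)b(i)\sim C\sum_{i>n}e^{-S_i}.
\]
\end{theorem}

\noindent{\bf Remark}~ Apart from (A), part (iii) restricts only the scalar sequence $\theta_i$. Neither the probabilities $p_j(i)$ nor the second moments have to converge. It covers, for instance, monotone $\theta_i$ tending to zero at any rate.

\subsubsection{\it Tail asymptotics in the near critical case}

A \emph{critical background} of $P$ is a transition matrix $\bar P$ on $\mathbb Z^+$ that satisfies (E), has zero drift at every $i\ge1$, and obeys
\begin{equation}\label{close}
|p_j(i)-\bar p_j(i)|\le C|\theta_i|e^{-a|j|}\qquad(i\ge0,\ j\in\mathbb Z).
\end{equation}
Bars always refer to $\bar P$. Under (A) and (E) a critical background exists. Indeed, at each $i\ge1$ one can add the mass $|d(i)|$ to the unit step opposite to the drift and normalize; \eqref{close} then follows from \eqref{dtheta} below.

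By Theorem \ref{t1}, $\bar P$ is recurrent. Let $\rho$ be its stationary measure with $\rho(0)=1/d(0)$; the same theorem gives $\rho(n)\asymp1$. Put
\[
\nu_k=\tfrac12\rho(k)\bar b(k),\qquad S_n^*=\sum_{k=1}^n\nu_k\theta_k,\qquad Q_n=\sum_{k=0}^{n-1}|\theta_k|\,|\theta_{k+1}-\theta_k| .
\]

\begin{theorem}\label{t2}
Assume {\rm(A)}, {\rm(E)} and $d(i)\to0$. Fix a critical background and a stationary measure $\mu$.

(a) $|\log\mu(n)+S_n^*|\le C(1+Q_n)$.

(b) If $Q_\infty<\infty$, then
\begin{equation}\label{exact}
\mu(n)\sim C\rho(n)e^{-S_n^*}.
\end{equation}
In this case the walk is positive recurrent iff $\sum e^{-S_n^*}<\infty$, and transient iff $\sum e^{S_n^*}<\infty$.

(c) If $\sum d(i)^2<\infty$, then $Q_\infty<\infty$ and $\mu(n)\sim C\rho(n)\exp\big(\sum_{k=1}^n\rho(k)d(k)\big)$.

(d) If $d(i)\le0$ for large $i$ and $\sum d(i)=-\infty$, then $\log\mu(n)\sim\sum_{k=1}^n\rho(k)d(k)$.
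\end{theorem}

The condition $Q_\infty<\infty$ holds if $\theta_i$ is monotone \emph{or} square summable, whereas \cite{HZ} assumes both. Part (d) needs neither.

As an application, we apply the perturbation of \cite{HZ} to a variable background. Write $q=p_{-1}$. Let $\bar P$ be a $(1,2)$-walk with $\bar q(i)=\bar p_1(i)+2\bar p_2(i)\ge c$ for $i\ge1$. Let $P$ have the same jump law at $0$, and for $i\geq1$ let
\[
q(i)=\bar q(i)+\varepsilon_i,\quad p_0(i)=\bar p_0(i)+\varepsilon_i,\quad p_1(i)=\bar p_1(i)-\varepsilon_i,\quad p_2(i)=\bar p_2(i)-\varepsilon_i .
\]
Here $0\le\varepsilon_i\to0$, and $p_1(i),p_2(i)$ are nonnegative and not both zero. Put $\beta_i=\bar p_2(i)/(\bar p_1(i)+2\bar p_2(i))$ and
\[
\kappa_n=\frac4{\bar q(n)}\big(1-\beta_{n-1}+\beta_{n-1}\beta_{n-2}-\cdots+(-1)^n\beta_{n-1}\cdots\beta_0\big).
\]

\begin{corollary}\label{cor}
Case 1: arbitrary background. If $\sum\varepsilon_i^2<\infty$, then $\mu(n)\sim C\kappa_n\exp(-\sum_{k=1}^n\kappa_k\varepsilon_k)$. If $\sum\varepsilon_i=\infty$, then $\log\mu(n)\sim-\sum_{k=1}^n\kappa_k\varepsilon_k$.

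Case 2: the jump law of $\bar P$ is the same at all $i\ge1$. Then every $\kappa_n$ in Case 1 may be replaced by $\kappa=4/(\bar q+\bar p_2)$. If $\varepsilon_i$ decreases to zero, at any rate, then $\mu(n)\sim Ce^{-S_n}$.

Case 3: the jump laws of $\bar P$ at $i\ge1$ are i.i.d., and $\varepsilon_i\sim Bi^{-\alpha}$ with $B>0$ and $0<\alpha\le1$. Then almost surely
\[
\log\mu(n)\sim-\kappa\sum_{k=1}^n\varepsilon_k,\qquad\kappa=\frac{4\,\mathbf E[1/\bar q]}{1+\mathbf E[\bar p_2/\bar q]},
\]
where $\mathbf E$ averages over the background. The walk is positive recurrent if $\alpha<1$, or if $\alpha=1$ and $B\kappa>1$. It is null recurrent if $\alpha=1$ and $B\kappa<1$.
\end{corollary}

\noindent{\bf Remark}~ The constant printed in \cite{HZ} is $4/\bar q$. The factor $1/(1-\lambda_2)=\bar q/(\bar q+\bar p_2)$ is dropped after the diagonalization there, so that theorem should be read with the $\kappa$ of Case 2.

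In Case 3, averaging the diffusion exponent $-2d/b$ would predict $\kappa=4\,\mathbf E[1/(\bar q+\bar p_2)]$. By Jensen's inequality this is strictly too large when $\bar q$ is constant and $\bar p_2$ is not.

\subsubsection{\it Optimality of the conditions}

\begin{theorem}\label{t3}
Let $(\theta_i)_{i\ge1}$ be a bounded sequence. In each case below there are two walks that satisfy {\rm(A)} and {\rm(E)}, have the local exponents $\theta_i$, and have stationary measures $\mu,\tilde\mu$ as stated.

(a) If $L,R<\infty$ and $\theta_{k+1}=\theta_k$ whenever $L+R$ does not divide $k$, there are $(L,R)$-walks with $\mu(n)\asymp e^{-S_n+V_n}$ and $\tilde\mu(n)\asymp e^{-S_n-V_n}$.

(b) If $\sum|\theta_{k+1}-\theta_k|=\infty$, there are $(1,2)$-walks with $\mu(n)e^{S_n}\to\infty$ and $\tilde\mu(n)e^{S_n}\to0$.

(c) If $\theta_i\to0$ and $Q_\infty=\infty$, there are $(1,2)$-walks with a common critical background and $|\log(\mu(n)/\tilde\mu(n))|\to\infty$.
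\end{theorem}

Consider all walks that satisfy (A) and (E) and have given exponents. By Theorems \ref{t1}--\ref{t3}, $\mu(n)\asymp e^{-S_n}$ holds for all of them iff $\theta_i$ has bounded variation. When $\theta_i\to0$, \eqref{exact} holds for all of them, with all their backgrounds, iff $Q_\infty<\infty$. There is a similar characterization in terms of the first two moments.

\begin{theorem}\label{t4}
(a) Assume {\rm(A)} and {\rm(E)}, and put $r_i=-2d(i)/b(i)$ for $i\ge1$. If
\begin{equation}\label{two}
\sum_i\big(r_i^2+|r_{i+1}-r_i|\big)<\infty,
\end{equation}
then $\mu(n)\asymp\exp(-\sum_{k=1}^nr_k)$.

(b) Let $r_i\to0$ be any sequence in $[-\frac12,\frac12]$ violating \eqref{two}. Then there are two $(1,2)$-walks satisfying {\rm(A)} and {\rm(E)}, with the same $d(i)$ and $b(i)$ at every site and $-2d(i)/b(i)=r_i$ for $i\ge1$, such that $|\log(\mu(n)/\tilde\mu(n))|\to\infty$.
\end{theorem}

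\noindent{\bf Remark}~ The term $V_n$ can decide the recurrence type. For $v>0$ and $l\ge1$, take $\theta_k=(s+(-1)^lv)/(l(L+R))$ on the block $(l-1)(L+R)<k\le l(L+R)$. The two walks of Theorem \ref{t3}(a) have stationary measures of order
\[
n^{-s\pm\frac{L+R-2}{2(L+R)}v}.
\]
If $L+R\ge3$ and $v$ is large, one is positive recurrent and, by Lemma \ref{trans}, the other is transient.

\medskip
Section \ref{s2} derives the flux recursion and proves Theorem \ref{t1}. Section \ref{s3} compares the walk with its critical background and proves Theorem \ref{t2} and Corollary \ref{cor}. Theorems \ref{t3} and \ref{t4} are proved in Section \ref{s4}.

\section{Proof of Theorem \ref{t1}}\label{s2}

We assume (A) throughout. We test the stationary equation at $n$ against an exponential of rate $\theta_n$, and then estimate the cost of changing the rate. For $L=1$ this amounts to comparing consecutive Perron vectors, an idea of Johnson and Bru \cite{JB} that is also used in \cite{WS}. State-dependent Cram\'er exponents were used for asymptotically homogeneous chains in \cite{DKW3}.

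\subsection{The flux recursion}

For $j\ge1$ we have $e_t(j)=\sum_{l=0}^{j-1}e^{lt}$ and $e_t(-j)=-\sum_{l=1}^je^{-lt}$. Hence, for $i\ge1$,
\[
\EE\big[|e_{\theta_i}(\xi_i)|;\xi_i>0\big]=\EE\big[|e_{\theta_i}(\xi_i)|;\xi_i<0\big]\ge\tfrac12e^{-K}(1-p_0(i)).
\]
The variables $e_{\theta_i}(\xi_i)$ are uniformly integrable because $K<a$. Therefore
\begin{equation}\label{both}
\PP(\xi_i>0)\ge c\quad(i\ge0),\qquad\PP(\xi_i<0)\ge c\quad(i\ge1).
\end{equation}
Together with the tail bound, this gives (E) when $L=1$.

For $i\ge1$ it also gives $c\le\psi_i'\le C$ on $[-K,K]$. Moreover $|\psi_i''|\le C$ there, $\psi_i(0)=d(i)$ and $\psi_i'(0)=(b(i)-d(i))/2$. Thus $\theta_i$ is unique, and
\begin{equation}\label{dtheta}
|\theta_i|\asymp|d(i)|,\qquad\theta_i=-\frac{2d(i)}{b(i)}+O(d(i)^2),\qquad b(i)\asymp1\qquad(i\ge1).
\end{equation}

Let $G_N(y)$ be the expected number of visits to $y$ before the walk first leaves $[0,N]$. We treat two measures $m$ together: $m=\mu$ with $\chi=0$ and $N=\infty$, and $m=G_N$ with $\chi=1$. In both cases
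\begin{equation}\label{bal}
m(y)=(mP)(y)+\chi1_{\{y=0\}}\quad(y\le N),\qquad m(y)=0\quad(y>N).
\end{equation}
For $0\le n\le N$ define
\[
\omega_{n,j}(x)=\begin{cases}1_{\{x\le n\}}\PP(x+\xi_x>n+j),&j\ge0,\\ 1_{\{x>n\}}\PP(x+\xi_x\le n+j),&j<0,\end{cases}
\]
\[
w_n(j)=\sum_xm(x)\omega_{n,j}(x),\qquad W_n(t)=\sum_jw_n(j)e^{tj}.
\]
In this section $J(n)=w_n(0)$ is the upward flux of $m$, and $J^-(n)=\sum_{x\le n<y}m(y)P(y,x)$ is the downward flux.

\begin{lemma}\label{ident}
For $0\le n\le N$ we have $J(n)-J^-(n)=\chi$. If $P|f|<\infty$ and $g(x)=f(x+1)-f(x)$, then
\begin{equation}\label{green}
\sum_{j\ge-n}w_n(j)g(n+j)=\sum_{x\le n}m(x)(Pf-f)(x)-\chi\big(f(n)-f(0)\big).
\end{equation}
For $|t|\le K$ we have $W_0(t)=m(0)\psi_0(t)$ and
\begin{equation}\label{rec}
W_n(t)=e^{-t}\big(W_{n-1}(t)-\chi\big)+m(n)\psi_n(t),\qquad1\le n\le N.
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{bal} by $f$ and sum over $[0,n]$. This gives the discrete Green identity
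\begin{multline*}
\sum_{x\le n}m(x)(Pf-f)(x)+\chi f(0)\\
=\sum_{x\le n<y}\big[m(x)P(x,y)f(y)-m(y)P(y,x)f(x)\big].
\end{multline*}
The choice $f=1$ proves the first claim. Next apply the identity to $f-f(n)$, and write $f(y)-f(n)$ and $f(n)-f(x)$ as sums of increments. This gives \eqref{green}. For $f=e_t$ it reads
\[
e^{tn}W_n(t)=\sum_{x\le n}m(x)e^{tx}\psi_x(t)-\chi e_t(n),
\]
and \eqref{rec} follows by taking differences in $n$.
\end{proof}

We have $J(n)>0$, by irreducibility if $\chi=0$ and by the lemma if $\chi=1$. Since $w_n(-1)\le J^-(n)\le J(n)$,
\begin{equation}\label{uni}
\cdots\le w_n(-2)\le w_n(-1)\le w_n(0)\ge w_n(1)\ge w_n(2)\ge\cdots .
\end{equation}

\subsection{Estimates for the flux}

\begin{lemma}\label{apriori}
With constants depending only on those in {\rm(A)}, for $x,n\le N$,
\begin{equation}\label{ap}
m(x)\le CJ(x),\qquad J(x)\le Ce^{K|x-n|}J(n),\qquad w_n(j)\le Ce^{-a|j|}J(n).
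\end{equation}
Consequently, on $[-K,K]$ we have $W_n\asymp J(n)$, $|(\log W_n)''|\le C$, and $|(\log W_n)'|\le A_0$ for a constant $A_0$. If {\rm(E)} holds and $m=\mu$, then $\mu(n)\asymp J(n)$, with constants depending also on {\rm(E)}.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{both}. Since $\psi_k(-K)\le0\le\psi_k(K)$ for $k\geq1$, \eqref{rec} gives
\[
W_{k-1}(K)\le e^KW_k(K)+\chi,\qquad W_k(-K)\le e^KW_{k-1}(-K).
\]
Fix $n$ and let $U=W_n(K)+W_n(-K)$, so that $\chi\le U<\infty$. Iterate the first inequality for $x<n$ and the second for $x>n$. As $J(x)\le W_x(\pm K)$, we get $J(x)\le Ce^{K|x-n|}U$.

By (A),
\begin{equation}\label{om}
\omega_{n,j}(x)\le Ce^{-a|j|-a|x-n|},
\end{equation}
and summing over $x$ gives $w_n(j)\le Ce^{-a|j|}U$. Use this for $|j|>M$, and \eqref{uni} for $|j|\le M$:
\[
U\le2(2M+1)e^{KM}J(n)+Ce^{-(a-K)M}U .
\]
For large $M$ this yields $U\le CJ(n)$, which proves \eqref{ap}. The bounds on $W_n$ follow, since $W_n\ge J(n)$.

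Under (E), the inequality $\mu(y)\ge\mu(x)P(x,y)$ gives $\mu(n+1)\asymp\mu(n)$. By \eqref{ap} and \eqref{om}, the sites $x<n-M$ contribute at most half of $J(n)$ when $M$ is large. Hence $J(n)\le2\sum_{n-M\le x\le n}\mu(x)\le C\mu(n)$.
\end{proof}

Put $\Psi(t)=\frac12\log\big(e_t(R)e_{-t}(L)\big)$ if $L,R<\infty$, and $\Psi=0$ otherwise. In the first case
\begin{equation}\label{pm}
\Psi(t)+\Phi(t)=\log e_t(R),\qquad\Psi(t)-\Phi(t)=\log e_{-t}(L).
\end{equation}

\begin{lemma}\label{slope}
$|(\log W_n)'-\Psi'|\le\Phi'$ on $[-K,K]$.
\end{lemma}

\begin{proof}
For $L+R=\infty$ this is part of Lemma \ref{apriori}. Let $L,R<\infty$. By \eqref{uni}, $w_n$ is a positive combination of indicators of integer intervals $I$ with $0\in I\subset[1-L,R-1]$. So $(\log W_n)'(t)$ is a weighted average of the means
\[
\sum_{j\in I}je^{tj}\Big/\sum_{j\in I}e^{tj}.
\]
Such a mean increases when either endpoint of $I$ moves to the right. It therefore lies between its values for $I=[1-L,0]$ and $I=[0,R-1]$. By \eqref{pm}, these are $\Psi'-\Phi'$ and $\Psi'+\Phi'$.
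\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
\emph{Existence.} Let $\mu_N$ be a stationary distribution of the chain on $[0,N]$ in which jumps above $N$ end at $N$. Lemma \ref{ident} uses only \eqref{bal}, so it applies to this chain with $\chi=0$. The truncation does not increase $\psi_x(-K)$. Hence \eqref{rec} gives $J(n)\le W_n(-K)\le Ce^{Kn}\mu_N(0)$.

For $1\le x\le N$ we have $\mu_N(x)\PP(\xi_x<0)\le J^-(x-1)=J(x-1)$. So $\mu_N(x)\le Ce^{Kx}\mu_N(0)$. A subsequence of $\mu_N/\mu_N(0)$ converges pointwise. The limit is stationary by dominated convergence, as $K<a$, and it is positive by irreducibility.

\emph{The product formula.} Return to $m=\mu$ or $m=G_N$, and set
\[
H_n=\sum_{k=0}^{n-1}\log\frac{W_k(\theta_{k+1})}{W_k(\theta_k)},\qquad Z_n=W_n(\theta_n)e^{S_n-H_n}.
\]
Integrating Lemma \ref{slope} between $\theta_k$ and $\theta_{k+1}$ and summing, we get
\begin{equation}\label{H}
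|H_n-\Psi(\theta_n)+\Psi(0)|\le V_n .
\end{equation}
At $t=\theta_n$ the last term of \eqref{rec} vanishes. Therefore
\begin{equation}\label{Z}
Z_n=Z_{n-1}-\chi e^{S_{n-1}-H_n},\qquad Z_0=m(0)d(0).
\end{equation}
For $m=\mu$ this says
\begin{equation}\label{prod}
W_n(\theta_n)=\mu(0)d(0)\,e^{-S_n+H_n}.
\end{equation}
Part (i) now follows from \eqref{H} and Lemma \ref{apriori}.

\emph{Part (ii).} We have $\sum_nJ(n)=\sum_x\mu(x)\EE\xi_x^+$ and $\EE\xi_x^+\asymp1$. An irreducible chain is positive recurrent iff it has a summable stationary measure. So the first two assertions follow from \eqref{bound}.

For $m=G_N$ we have $J^-(N)=0$, and hence $J(N)=1$. By \eqref{Z} and Lemma \ref{apriori},
\[
G_N(0)d(0)=Z_N+\sum_{n=1}^Ne^{S_{n-1}-H_n}\asymp\sum_{n=1}^Ne^{S_n-H_n}.
\]
Here $H_n$ depends on $N$, but \eqref{H} holds for every $N$. Thus
\[
c\sum_{n=1}^Ne^{S_n-V_n}\le G_N(0)\le C\sum_{n=1}^Ne^{S_n+V_n}.
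\]
The walk is transient iff $G_N(0)$ stays bounded. This proves the other two assertions.

\emph{Part (iii).} Now $V_n$ is bounded, so the criteria follow from (ii). Let $m=\pi$ and $d(i)\to0$. Then $\theta_n\to0$, and $H_n$ converges by Lemma \ref{apriori}. By \eqref{prod}, $W_n(0)\sim Ce^{-S_n}$. Differentiating \eqref{rec} at $0$ gives
\begin{equation}\label{der}
W_i'(0)-W_{i-1}'(0)=\tfrac12m(i)\big(b(i)-d(i)\big)-W_{i-1}(0)\qquad(\chi=0).
\end{equation}
Since $|W_i'(0)|\le A_0W_i(0)\to0$, we may sum over $i>n$:
\[
\tfrac12\sum_{i>n}\pi(i)\big(b(i)-d(i)\big)=\sum_{i\ge n}W_i(0)-W_n'(0).
\]
As $W_{i+1}(0)/W_i(0)\to1$, both $W_n(0)$ and $W_n'(0)$ are $o(\sum_{i>n}W_i(0))$. Finally $d(i)=o(b(i))$, and the tail formula follows.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s3}

In this section (A) and (E) hold. The symbols $w_n$, $W_n$, $H_n$ refer to $(P,\mu)$, and $\bar w_n$, $\bar W_n$ to $(\bar P,\rho)$.

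\subsection{Transience in terms of the stationary measure}

The following lemma is proved by a Dirichlet form argument of a standard type.

\begin{lemma}\label{trans}
The walk is transient iff $\sum_n1/\mu(n)<\infty$.
\end{lemma}

\begin{proof}
Let $h=G_N/\mu$, $g(k)=|h(k+1)-h(k)|$ and $\Sigma=\sum_{n\le N}1/\mu(n)$. It is enough to show that $h(0)\asymp\Sigma$ uniformly in $N$. By stationarity and \eqref{bal},
\[
\frac12\sum_{x,y}\mu(x)P(x,y)\big(h(x)-h(y)\big)^2=\sum_yh(y)(G_N-G_NP)(y)=h(0).
\]
The path from $k$ to $k+1$ in (E) stays within a bounded distance of $k$, by (A), and $\mu\asymp\mu(k)$ along it. Applying the Cauchy--Schwarz inequality along these paths gives
\[
D:=\sum_k\mu(k)g(k)^2\le Ch(0).
\]
Since $h(N+1)=0$, we have $h(0)^2\le(\sum_{k\le N}g(k))^2\le D\Sigma$. Thus $h(0)\le C\Sigma$.

For the converse, let $F(n,k)$ be the sum of $\mu(x)P(x,y)$ over all jumps, in either direction, that cross both bonds $\{n,n+1\}$ and $\{k,k+1\}$. Then $F$ is symmetric, and $\sum_kF(n,k)\le C\mu(n)$ by (A) and Lemma \ref{apriori}. The net flux is $1$ for $G_N$ and $0$ for $\mu$. So, for $n\le N$,
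\begin{align*}
1&=\sum_{x\le n<y}\big[\mu(x)P(x,y)(h(x)-h(n))-\mu(y)P(y,x)(h(y)-h(n))\big]\\
&\le\sum_kF(n,k)g(k).
\end{align*}
By Cauchy--Schwarz, $1/\mu(n)\le C\sum_kF(n,k)g(k)^2$. Summing over $n$ gives $\Sigma\le CD\le Ch(0)$.
\end{proof}

\subsection{Stability of the critical background}

The matrix $\bar P$ satisfies (A) with all exponents equal to zero. By \eqref{rec}, $\bar W_n(0)=\rho(0)d(0)=1$ for every $n$. Put $\tau_n=\bar W_n'(0)$. This sequence is bounded, and \eqref{der} applied to $(\bar P,\rho)$ gives
\begin{equation}\label{tau}
\tau_k-\tau_{k-1}=\nu_k-1,\qquad k\ge1.
\end{equation}

Let $T(x,n)=\sum_j\bar\omega_{n,j}(x)$, and write $(vT)(n)=\sum_xv(x)T(x,n)$. Then $\rho T=1$ and $0\le T(x,n)\le Ce^{-a|x-n|}$. Since the drift vanishes at every $x\geq1$,
\[
T(x,n)=\EE(x+\bar\xi_x-n)^+-(x-n)^+ .
\]
Taking differences in $n$, we obtain
\begin{equation}\label{lap}
\bar P(x,n)-1_{\{x=n\}}=\begin{cases}T(x,n+1)-2T(x,n)+T(x,n-1),&n\ge1,\\ T(x,1)-T(x,0),&n=0.\end{cases}
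\end{equation}

The next lemma shows that an approximate solution of $vT=1$ is locally close to $\rho$. Its second step is the weight argument of Combes and Thomas \cite{CT}.

\begin{lemma}\label{stab}
There is $\gamma\in(0,a-K)$ such that, for all bounded $v:\mathbb Z^+\to\mathbb R$ and all $k$,
\[
|v(k)|\le C\sup_ne^{-\gamma|n-k|}|(vT)(n)| .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{sup}
\|v\|_\infty\le C\|vT\|_\infty .
\end{equation}
Let $\epsilon=\|vT\|_\infty$ and $s=\sup|v|/\rho$. Changing the sign of $v$ if needed, we may assume $s=\sup v/\rho$. Put $z=s\rho-v$. As $\rho\asymp1$,
\[
0\le z\le Cs,\qquad\inf z=0,\qquad zT\ge s-\epsilon .
\]
By \eqref{lap}, $\|z\bar P-z\|_\infty=\|v\bar P-v\|_\infty\le4\epsilon$. Hence $z(x)\bar P(x,y)\le z(y)+4\epsilon$. Following the paths in (E), we get $z(x)\le C_M(z(n)+\epsilon)$ for $|x-n|\le M$. Therefore
\[
s-\epsilon\le(zT)(n)\le C_M'(z(n)+\epsilon)+Ce^{-aM}s .
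\]
Choose $M$ with $Ce^{-aM}\le\frac12$ and take the infimum over $n$. This proves \eqref{sup}.

Now let $v_k(x)=e^{-\gamma|x-k|}v(x)$, where $0<\gamma\le a/2$. Then
\[
\big|(v_kT)(n)-e^{-\gamma|n-k|}(vT)(n)\big|\le\|v_k\|_\infty\sum_x\big(e^{\gamma|x-n|}-1\big)T(x,n)\le C\gamma\|v_k\|_\infty .
\]
Apply \eqref{sup} to $v_k$. For small $\gamma$ the error term is absorbed into the left side. Since $|v(k)|\le\|v_k\|_\infty$, the lemma follows.
\end{proof}

\subsection{From the critical background to the walk}

Put
\[
u(n)=\frac{\mu(n)}{W_n(0)},\qquad\delta_n=\sup_xe^{-\gamma|x-n|}|\theta_x| .
\]
Then $u(n)\asymp1$ and $|\theta_x|\le\delta_x\le e^{\gamma|x-n|}\delta_n$. If $d(n)\to0$, then $\delta_n\to0$.

\begin{lemma}\label{prof}
$u(n)=\rho(n)+O(\delta_n)$ and $(\log W_n)'(0)=\tau_n+O(\delta_n)$.
\end{lemma}

\begin{proof}
By \eqref{rec}, $W_{y-1}(0)/W_y(0)=1-u(y)d(y)$ for $y\ge1$. This ratio is $\asymp1$ by Lemma \ref{apriori}, so its logarithm is $O(|\theta_y|)$. Sum over $y$ between $x$ and $n$, and use $|e^s-1|\le|s|\max(1,e^s)$ together with \eqref{ap}. This gives
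\[
\Big|\frac{W_x(0)}{W_n(0)}-1\Big|\le C|x-n|e^{(K+\gamma)|x-n|}\delta_n .
\]
By \eqref{close}, $|\omega_{n,j}(x)-\bar\omega_{n,j}(x)|\le C|\theta_x|e^{-a|j|-a|x-n|}$. Since $K+\gamma<a$, these two bounds and \eqref{om} yield
\begin{equation}\label{wj}
\frac{w_n(j)}{W_n(0)}=\sum_xu(x)\frac{W_x(0)}{W_n(0)}\omega_{n,j}(x)=\sum_xu(x)\bar\omega_{n,j}(x)+O(e^{-a|j|}\delta_n).
\end{equation}
Summing over $j$ gives $1=(uT)(n)+O(\delta_n)$, that is, $((u-\rho)T)(n)=O(\delta_n)$. Lemma \ref{stab} now proves the first claim.

Insert the first claim into \eqref{wj}. We obtain $w_n(j)/W_n(0)=\bar w_n(j)+O(e^{-a|j|}\delta_n)$. Multiplying by $j$ and summing proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Write $\Delta_k=\theta_{k+1}-\theta_k$. By Lemmas \ref{apriori} and \ref{prof}, $(\log W_k)'(t)=\tau_k+O(\delta_k)$ for $t$ between $\theta_k$ and $\theta_{k+1}$. Hence
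\[
H_n=\sum_{k<n}\tau_k\Delta_k+\sum_{k<n}\eta_k,\qquad|\eta_k|\le C\delta_k|\Delta_k| .
\]
Summation by parts and \eqref{tau} give $\sum_{k<n}\tau_k\Delta_k=\tau_n\theta_n+S_n-S_n^*$. Moreover $\mu(n)=u(n)W_n(0)\sim\rho(n)W_n(\theta_n)$. So \eqref{prod} becomes
\begin{equation}\label{main}
\log\mu(n)=\log\big(\mu(0)d(0)\rho(n)\big)-S_n^*+\sum_{k<n}\eta_k+o(1).
\end{equation}

It remains to bound the errors $\eta_k$. Telescoping $\theta_x-\theta_k$ shows that
\[
\delta_k\le|\theta_k|+\sum_je^{-\gamma|j-k|}|\Delta_j| .
\]
Multiply by $|\Delta_k|$ and sum over $k<n$. The terms with $j\ge n$ contribute a bounded amount. For the others we use $2|\Delta_j\Delta_k|\le\Delta_j^2+\Delta_k^2$ and
\[
\sum_{k<n}\Delta_k^2=\theta_n^2-2\sum_{k<n}\theta_k\Delta_k\le K^2+2Q_n .
\]
We conclude that $\sum_{k<n}|\eta_k|\le C(1+Q_n)$. With \eqref{main} this proves (a) and \eqref{exact}. The criteria in (b) follow from \eqref{exact}, $\rho\asymp1$ and Lemma \ref{trans}.

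By \eqref{close}, $\bar b(k)=b(k)+O(|\theta_k|)$. So \eqref{dtheta} gives
\[
\nu_k\theta_k=-\rho(k)d(k)+O(d(k)^2),\qquad Q_n\le C\sum_{k=1}^nd(k)^2 .
\]
Thus (c) follows from (b). Under the hypotheses of (d), $1+\sum_{k=1}^nd(k)^2=o\big(|\sum_{k=1}^n\rho(k)d(k)|\big)$, so (d) follows from (a).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Both $P$ and $\bar P$ satisfy (A), and hence (E), since $L=1$. We have $d(i)=-4\varepsilon_i$ for $i\geq1$, so $\bar P$ is a critical background of $P$.

\emph{Case 1.} Put $y_n=\rho(n)(\bar p_1(n)+2\bar p_2(n))$. The identity $\bar W_n(0)=1$ reads
\[
y_0=1,\qquad y_n+\beta_{n-1}y_{n-1}=1 .
\]
Thus $4\rho(n)=\kappa_n$ for $n\geq1$, and Theorem \ref{t2}(c), (d) apply.

\emph{Case 2.} Here $\beta_i=\bar p_2/\bar q\le\frac12$ for $i\ge1$, so $\rho(n)\to1/(\bar q+\bar p_2)$ geometrically fast. This proves the first assertion. As $\bar b=2(\bar q+\bar p_2)$, also $\nu_n\to1$ geometrically fast, and $S_n^*-S_n$ converges.

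The function $\psi_i(t)=\bar\psi(t)-\varepsilon_i(e^{-t}+2+e^t)$ decreases with $\varepsilon_i$. So $\theta_i$, $i\geq1$, is monotone when $\varepsilon_i$ is, and \eqref{exact} gives the second assertion.

\emph{Case 3.} Extend the i.i.d.\ laws to all $i\in\mathbb Z$, and continue the alternating series defining $\kappa_n$ indefinitely with these laws. This changes $\kappa_n$ by $O(2^{-n})$ and produces a bounded stationary ergodic sequence. By independence its mean is
\[
4\,\mathbf E[1/\bar q]\sum_{l\ge0}\big(-\mathbf E[\bar p_2/\bar q]\big)^l=\kappa .
\]
The ergodic theorem and summation by parts give $\sum_{k\le n}\kappa_kk^{-\alpha}\sim\kappa\sum_{k\le n}k^{-\alpha}$ almost surely. Case 1 now gives the asymptotics of $\log\mu(n)$. For $\alpha<1$ this makes $\mu$ summable. For $\alpha=1$ we have $\mu(n)=n^{-B\kappa+o(1)}$, and the classification follows with Lemma \ref{trans}.
\end{proof}

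\section{Proof of Theorems \ref{t3} and \ref{t4}}\label{s4}

All walks constructed in this section have $p_1(0)=1$.

\subsection{Proof of Theorem \ref{t3}}

\begin{proof}
Let $\Lambda_{l,r}(t)$ be the law on $\{-l,r\}$ whose masses at $-l$ and $r$ are proportional to $e_t(r)$ and $-e_t(-l)$. Its exponent is $t$, and both masses are bounded away from zero for bounded $t$. By \eqref{prod} and Lemma \ref{apriori}, under (A) and (E) we have
\begin{equation}\label{muH}
\mu(n)\asymp e^{-S_n+H_n}.
\end{equation}

(a) For each positive multiple $k$ of $L+R$ we make one of two choices. Either site $k$ gets the law $\Lambda_{1,R}(\theta_k)$, or site $k+1$ gets the law $\Lambda_{L,1}(\theta_{k+1})$. Every other site $i\ge1$ gets $\Lambda_{1,1}(\theta_i)$.

The long jump attached to $k$ stays in $[k+1-L,k+R]$, and these intervals are disjoint. The unit step that it replaces can be imitated by the long jump followed by unit steps back. So (A) and (E) hold.

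Exactly one upward and one downward transition cross the bond $\{k,k+1\}$. Hence $W_k(t)=J(k)e_t(R)$ for the first choice, and $W_k(t)=J(k)e_{-t}(L)$ for the second. By \eqref{pm},
\[
H_{k+1}-H_k=\Psi(\theta_{k+1})-\Psi(\theta_k)\pm\big(\Phi(\theta_{k+1})-\Phi(\theta_k)\big),
\]
and the sign is ours to choose for each such $k$. For all other $k\ge1$ both sides vanish. We can therefore arrange $H_n=V_n+O(1)$, or $H_n=-V_n+O(1)$. Now use \eqref{muH}.

(b) Give site $k\ge1$ the law $(1-s_k)\Lambda_{1,1}(\theta_k)+s_k\Lambda_{1,2}(\theta_k)$, where $s_k\in[0,1]$. Its exponent is $\theta_k$, and (A) and (E) hold. Here $W_k(t)=J(k)+\mu(k)p_2(k)e^t$, with $\mu(k)\asymp J(k)$ and $p_2(k)\asymp s_k$. Thus
\begin{equation}\label{sk}
H_{k+1}-H_k=c_ks_k\Delta_k,\qquad c_k\asymp1,\quad\Delta_k=\theta_{k+1}-\theta_k .
\end{equation}
Since $\theta_k$ is bounded and has infinite variation, $\sum\Delta_k^+=\sum\Delta_k^-=\infty$. The choice $s_k=1_{\{\Delta_k>0\}}$ gives $H_n\to\infty$, and $s_k=1_{\{\Delta_k<0\}}$ gives $H_n\to-\infty$.

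(c) Choose the sign for which $\sum|\theta_k|\Delta_k^\pm=\infty$. In the construction of (b), take $s_k=\min(1,|\theta_k|)1_{\{\pm\Delta_k>0\}}$ for one walk and $s_k=0$ for the other. The reflected simple random walk is a critical background of both. By \eqref{sk}, $|H_n|\to\infty$ for the first walk, while $H_n=0$ for the second. The claim follows from \eqref{muH}.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
(a) By \eqref{dtheta}, $\theta_i=r_i+O(r_i^2)$. So \eqref{two} implies that $V_n$ and $S_n-\sum_{k=1}^nr_k$ are bounded, and Theorem \ref{t1}(i) applies.

(b) Put $D_k=r_{k+1}-r_k+r_kr_{k+1}$. We claim that $\sum|D_k|=\infty$. Otherwise $\sum r_kr_{k+1}$ converges, because $r_k\to0$. The identity
\[
r_kr_{k+1}=\frac{r_k^2+r_kD_k}{1+r_k}
\]
then gives $\sum r_k^2<\infty$, and hence $\sum|r_{k+1}-r_k|<\infty$. This contradicts the failure of \eqref{two}. So we can take $I$ to be one of the sets $\{k:D_k>0\}$ and $\{k:D_k<0\}$, with $\sum_{k\in I}|D_k|=\infty$.

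For $k\ge1$ let $\tilde P$ have the jump law
\[
(\tilde p_{-1},\tilde p_0,\tilde p_1,\tilde p_2)(k)=\Big(\frac{2+r_k}8,\ \frac12,\ \frac{2-r_k}8,\ 0\Big).
\]
Obtain $P$ by adding $\frac1{32}(-1,3,-3,1)$ at the sites of $I$. This vector annihilates polynomials of degree at most two. So both walks have $d(k)=-r_k/4$ and $b(k)=\frac12$, and both satisfy (A) and (E).

Let $f$ have the increments $g(k)=\prod_{i=1}^k\frac{2+r_i}{2-r_i}$. Then $\tilde Pf=f$ at every $k\ge1$, while
\[
(Pf-f)(k)=\frac{1_I(k)}{32}\big(g(k+1)-2g(k)+g(k-1)\big)=\frac{1_I(k)\,g(k)D_k}{8(2-r_{k+1})(2+r_k)} .
\]
Let $Y_n$ and $\tilde Y_n$ be the left side of \eqref{green} for the two walks. By Lemma \ref{apriori}, $Y_n\asymp\mu(n)g(n)$ and $\tilde Y_n\asymp\tilde\mu(n)g(n)$. By \eqref{green}, $\tilde Y_n$ is constant and
\[
Y_{n-1}/Y_n=1-c_n1_I(n)D_n,\qquad c_n\asymp1 .
\]
The numbers $D_n$, $n\in I$, have one sign and a divergent sum. Hence $|\log Y_n|\to\infty$, and so $|\log(\mu(n)/\tilde\mu(n))|\to\infty$.
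\end{proof}

\end{document}
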